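# The Control Cost of Detecting Learning-based Attacks at an Unknown Time: Exponential Growth and Its Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker eavesdrops on an $M$-dimensional linear Gaussian plant for $L$ steps and then impersonates it, with no further access to plant data. The controller knows the plant exactly but does not know $L$. We ask how much state and control energy it must spend, when no attacker is present, to detect a hijack at any time within $D$ steps. For a gain matrix drawn uniformly from a cube, the least expected energy is exponential in the horizon $n$. We determine the exponent to first order as the false alarm probability $\alpha$ and the deception probability $\beta$ vanish at arbitrary relative rates. For $\alpha=\beta=\epsilon$, the energy is $\epsilon^{-(2+o(1))n/(M^2D)}$, as $n\to\infty$ and then $\epsilon\to0$. In general, the exponent is a minimum of $\lceil D/2\rceil$ expressions involving iterated logarithms of $1/\alpha$. The lower bound covers all causal policies, including randomized ones and those that use the true gain. For fixed $\beta$, we also give a policy with deception time $O(L)+2\log^*(1/\alpha)$ whose expected power without attack is bounded independently of $\alpha$. Both terms are necessary, and the coefficient $2$ is optimal.

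**Keywords:** Man in the middle attack, Cyber physical system, Control cost, Active detection

## 1. Introduction

A controller can expose a man-in-the-middle attacker by exciting the plant and checking the response against its model. An attacker who is still listening learns from the same excitation, so each check makes the next one more expensive. This paper computes the resulting cost.

We start from the work of Rangi, Khojasteh and Franceschetti (2021), abbreviated RKF. Their attacker explores for $L$ steps, forms an estimate $\hat A_L$ of the gain $A$, and then simulates the plant. They give matching bounds on the deception time and on the exploration time, but only a lower bound on the control cost. Under a condition on the policy, their Theorem 5 says that detection in expected time $D$ needs an average control energy during the attack of order
$$\frac{\log(1/\epsilon)}{D\,\|\hat A_L-A\|_{op}^2}.$$
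They remark that a controller which does not know $L$ has to keep its energy high at all times. The bound takes the estimation error as given, however, and this energy drives the error down.

We account for that feedback, and we measure cost in normal operation, where it is usually paid. Our first result is a finite-horizon lower bound: guaranteeing deception time $D$ for every hijack time takes energy exponential in the horizon. Our main result identifies the growth rate per step, for fixed $M$ and $D$ and as $\alpha,\beta\to0$, as
$$(1+o(1))\ \min_{0\le j<D/2}\ \frac{\frac2M\log\frac1\beta+\log^{(2j+2)}\frac1\alpha}{M(D-2j)},$$
where $\log^{(i)}$ is the $i$-fold logarithm. A policy attaining it probes every $D-2j$ steps and reserves $j$ rounds for rechecking a suspicious response. Finally, we consider bounded expected power. Against linear feedback, RKF obtain an expected deception time of order $L\log(1/\epsilon)$. For fixed $\beta$, our policy meets the deadline $O(L)+2\log^*(1/\alpha)$ with probability $1-\beta$.

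The lower bounds use only attacks from the class of RKF, and they hold for each fixed gain. The upper bounds average over a uniformly distributed gain, allow unbounded amplitudes, and cover all attackers that stop using plant data at the hijack. The proofs are in the appendices.

## 2. Related Work

Learning-based attacks were introduced by Khojasteh et al. (2021), who bound the deception probability of a variance test. Ziemann and Sandberg (2020) trade control performance against an eavesdropper's Fisher information. Rani and Franceschetti (2026) compare the learning times of attacker and defender in finite Markov decision processes. We know of no earlier characterization of the energy needed to keep the deception time bounded over all hijack times.

Several ideas used here come from elsewhere. Physical challenges were proposed for sensor authentication by Shoukry et al. (2016), and Yu et al. (2016) ration challenges to prevent a device from being learned. Maurer (2000) used hypothesis testing to show that repeated authentication consumes key entropy. Our Theorem 1 follows that line of argument, with key entropy replaced by the regret of Bayesian ridge regression (Kakade and Ng, 2004; Zhdanov and Kalnishkan, 2013).

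Rare signals of rapidly increasing amplitude were used for Gaussian channels with feedback by Zigangirov (1970) and by Gallager and Nakiboğlu (2010). The latter prove upper and lower bounds on the error probability that are towers of exponentials. Our rechecking rounds adapt this device. In our setting every signal and every decision to recheck also leaks the secret, and the sharp rate depends on how this leakage interacts with the two error probabilities.

## 3. Problem Setup

The plant is
$$X_{k+1}=AX_k+U_k+W_k,\qquad X_0=0,\tag{1}$$
with vectors in $\mathbb R^M$ and i.i.d. disturbances $W_k\sim\mathcal N(0,I_M)$. A noise variance $\sigma^2$ would multiply all energies by $\sigma^2$. The gain $A$ is uniform on $[-\rho,\rho)^{M\times M}$ and independent of the noise.

The controller receives a feedback signal $Y_k$. Let $\mathcal F_k$ be generated by $A$, the controller's private randomness, and $Y_{0:k}$. A *policy* is any choice of $\mathcal F_k$-measurable inputs $U_k$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation without attack, when $Y_k=X_k$ for all $k$. The *response* and the *residual* at time $k$ are
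$$Z_k=Y_{k+1}-U_k,\qquad w_k=Z_k-AY_k .$$

Norms are Euclidean for vectors and Frobenius for matrices. Logarithms are natural, and $\log^*x$ is the least $i\geq 0$ with $\log^{(i)}x\le1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M$ and $\rho$ and may change from line to line.

## 4. Learning based Attacks

An attack with exploration time $L\ge1$ has two phases.

*Phase 1: Exploration.* For $k\le L$ we have $Y_k=X_k$, and the attacker records states and inputs.

*Phase 2: Exploitation.* For $k\ge L$, the signal $Y_{k+1}$ is an arbitrary function of $Y_{0:k}$, $U_{0:k}$ and the attacker's private randomness.

The attacker knows the policy but not $A$. This class contains the attacks of RKF that learn only during exploration, namely
$$Y_{k+1}=\tilde AY_k+U_k+\tilde W_k,\qquad k\ge L,\tag{2}$$
where $\tilde A$ is chosen at time $L$ and the $\tilde W_k$ are i.i.d. $\mathcal N(0,I_M)$. Any upper bound needs some limit on access to the plant in Phase 2, since an attacker that relays both signals cannot be detected.

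**Example 1.** The following heuristic explains the exponential cost. For $M=1$, an attacker who has seen total state energy $G$ knows $A$ to within about $G^{-1/2}$. A state $x$ exposes this error only if $x^2$ is at least comparable to $G$. If the attacker was still listening, $G$ becomes $G+x^2$. Each useful check therefore multiplies $G$ by a constant.

### 4.1 Performance Measures

Fix $\alpha,\beta\in(0,1/4]$.

**Definition 1.** The *deception time* $T(L)$ of a policy is the least $D\ge1$ for which there is an alarm event in $\mathcal F_{L+D}$ that has probability at most $\alpha$ under $\mathbb P$, and at least $1-\beta$ under every attack with exploration time $L$. If there is no such $D$, then $T(L)=\infty$.

Thus $\alpha$ is the false alarm probability of one decision. The event may depend on $L$, which strengthens the lower bounds. The alarm rule that we construct does not use $L$.

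**Definition 2.** The *energy* is $J_n=\sum_{k<n}(\|X_k\|^2+\|U_k\|^2)$. Let $E_n(D,\alpha,\beta)$ be the infimum of $\mathbb E J_n$ over all policies with $T(L)\le D$ for every $1\le L\le n-D$.

If $\rho M<1$, then (1) gives
$$\mathbb E\sum_{k<n}\|X_k\|^2\le\frac{2}{(1-\rho M)^{2}}\Big(nM+\mathbb E\sum_{k<n}\|U_k\|^2\Big).$$
In that case the exponents below are also those of the control energy alone.

### 4.2 Main results

We first describe the attack behind the energy lower bounds. Fix $r\ge1$ and let
$$F_k(B)=r\|B\|^2+\sum_{s<k}\|Z_s-BY_s\|^2,\qquad G_k=rI_M+\sum_{s<k}Y_sY_s^T .$$
Let $\hat A_k$ minimize $F_k$, and define the nonnegative increments
$$x_k=\log\det G_{k+1}-\log\det G_k,\qquad \zeta_k=F_{k+1}(\hat A_{k+1})-F_k(\hat A_k).$$
The *sampled attack* is (2) with $\tilde A=\hat A_L+\Xi G_L^{-1/2}$, where $\Xi$ has independent standard normal entries. Its law is denoted by $\mathbb Q_L$.

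**Proposition 1.** *For $k\ge L$, the law of $\tilde A$ given $\mathcal F_k$ under $\mathbb Q_L$ is Gaussian, with mean $\hat A_k$ and independent rows of covariance $G_k^{-1}$, and*
$$\log\frac{d\mathbb Q_L}{d\mathbb P}\Big|_{\mathcal F_k}=\frac12\sum_{s=L}^{k-1}\big(\|w_s\|^2-\zeta_s-Mx_s\big).\tag{3}$$
*Moreover, for all $k$,*
$$\sum_{s<k}\zeta_s+r\|\hat A_k-A\|^2\le r\rho^2M^2+\sum_{s<k}\|w_s\|^2,\tag{4}$$
$$\sum_{s<k}\mathbb Ex_s\le M\log\Big(1+\frac1{rM}\,\mathbb E\sum_{s<k}\|X_s\|^2\Big).\tag{5}$$

Put $d=(1-\alpha)\log\frac{1-\alpha}{\beta}+\alpha\log\frac{\alpha}{1-\beta}$.

**Theorem 1.** *For any policy, if $1\le L_0<\dots<L_m\le n$ satisfy $L_i+T(L_i)\le L_{i+1}$ for all $i<m$, then*
$$\mathbb E\sum_{k<n}\|X_k\|^2\ \ge\ M\Big(e^{2md/M^2-\rho^2}-1\Big).$$
*In particular, this bounds $E_n(D,\alpha,\beta)$ from below with $m=\lfloor (n-1)/D\rfloor$.*

The theorem also applies to sequential detectors. Suppose one has error probabilities at most $\epsilon\le1/8$ and expected delay at most $D$ under every attack. Markov's inequality gives $T(L)\le 8D$ with $\alpha=\epsilon$ and $\beta=1/4$. So a uniformly bounded expected deception time also takes exponential energy.

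We next construct a policy that discloses the digits of $A$ gradually and asks the plant for each group of digits just before disclosing it.

**Definition 3 (Escalation policy).** The parameters are a schedule $\mathcal T=\{t_1<t_2<\cdots\}$ of positive integers, a top level $j\ge0$, and numbers $p_0,\dots,p_j\in(0,1/2]$. With $C_0$ large and $c_0$ small, both depending only on $M$, set
$$\omega_\lambda=\sqrt{C_0\log\tfrac1{p_\lambda}},\qquad \gamma_\lambda=\frac{8^{-\lambda}}{C_0\log(1/\beta)},\qquad g_\lambda=\Big\lceil\frac{5\omega_\lambda}{\gamma_\lambda}\Big(\frac{C_02^\lambda}{\beta}\Big)^{1/M}\Big\rceil .$$
Let $\Gamma^2=g_0^2+\sum_{\lambda=1}^jp_{\lambda-1}g_\lambda^2$. Let $\delta$ be the largest number at most $c_0\beta/\Gamma$ for which $2\rho/\delta$ is an integer.

*Boxes.* The controller keeps a half-open box $\mathcal B_k\ni A$ with center $A_k$. Each entry of column $i$ ranges over an interval of length $\delta_{k,i}$. The box $\mathcal B_0$ is a cell of the partition of the cube with mesh $\delta$. To *refine a column by $g$* is to cut each of its intervals into $g$ equal parts and keep the part containing the entry of $A$.

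*Probes.* Time $k$ carries a probe of level $\lambda+1$ if a probe of level $\lambda<j$ at time $k-2$ failed. Otherwise it carries a probe of level $0$ if $k\in\mathcal T$, and no probe if $k\notin\mathcal T$. A level $0$ probe at $t_m$ uses column $i\equiv m \pmod M$, and higher levels use column $i=1$. For a probe of level $\lambda$, put $\pi_k=\gamma_\lambda g_\lambda\delta_{k,i}^{-1}e_i$, where $e_i$ is the $i$th unit vector. Without a probe, put $\pi_k=0$.

*Updates.* To obtain $\mathcal B_{k+1}$, a level $0$ probe at time $k$ refines its column by $g_0$, and a probe of level $\lambda\ge1$ refines all columns by $g_\lambda$. Any other column is *halved*, that is, refined by $2$, if $\delta_{k,i}>\delta/\sqrt{k+2}$.

*Control and test.* The input is $U_k=-A_kY_k+\pi_{k+1}$. A probe of level $\lambda$ at time $k$ *passes* if
$$|e_i^TY_k|\ge\|\pi_k\|/2\quad\text{and}\quad\|Z_k-A_{k+1}Y_k\|\le\omega_\lambda,\tag{6}$$
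and *fails* otherwise. The alarm sounds when a probe of level $j$ fails.

The gains satisfy
$$g_\lambda^2\le C^{\lambda+1}\beta^{-2/M}\log^2(1/\beta)\,\log(1/p_\lambda).\tag{7}$$
Let $m(u,n)=|\mathcal T\cap[u,n]|$. Let $\Pi_{u,n}$ be the product of $g_\lambda^2$ over all probes of level $\lambda\ge1$ at times in $[u,n]$.

**Proposition 2.** *The escalation policy has the following properties.*

*(a) For distinct times $k_1,\dots,k_m$ and levels $\lambda_1,\dots,\lambda_m$, the $\mathbb P$-probability that each $k_l$ carries a failed probe of level $\lambda_l$ is at most $\prod_lp_{\lambda_l}$.*

*(b) Without attack, $\xi_k=X_k-\pi_k$ satisfies $\mathbb E\|\xi_k\|^2\le C\Gamma^2$. Also $J_n\le C\sum_{k\le n}(\|\xi_k\|^2+\|\pi_k\|^2)$, and*
$$\sum_{k\le n}\|\pi_k\|^2\le\frac{8M}{\delta^2}\max_{0\le u\le n+1}(u+1)\,g_0^{2+2m(u,n)/M}\,\Pi_{u,n}.\tag{8}$$

*(c) Let $t$ be the first scheduled time with $t\ge L$. Under any attack with exploration time $L$, with probability at least $1-\beta$ a probe of level $j$ at one of the times $t,t+2,\dots,t+2j$ fails. Hence $T(L)\le t-L+2j+1$ if $(j+1)p_j\le\alpha$.*

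For the main theorem, define
$$b=\frac2M\log\frac1\beta,\qquad a_j=\log^{(2j+2)}\frac1\alpha,\qquad \mu=\min_{0\le j<D/2}\frac{b+a_j}{D-2j}.\tag{9}$$

**Theorem 2.** *Fix $M$, $D$ and $\rho$. As $\max(\alpha,\beta)\to0$, both*
$$\liminf_{n\to\infty}\frac1n\log E_n(D,\alpha,\beta)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\log E_n(D,\alpha,\beta)$$
*equal $(1+o(1))\,\mu/M$.*

For $\alpha=\beta=\epsilon$ the rate is $(2+o(1))\log(1/\epsilon)/(M^2D)$, so the constant in Theorem 1 is sharp. When $\alpha$ is far smaller than $\beta$, Theorem 1 is no longer tight and rechecking pays. For example, $D=5$ gives
$$\mu=\min\Big\{\frac{b+\log^{(2)}(1/\alpha)}5,\ \frac{b+\log^{(4)}(1/\alpha)}3,\ b+\log^{(6)}(1/\alpha)\Big\}.$$
A round takes two steps, because an input must first become a state before it produces a response. Each round adds two logarithms: one from the Gaussian tail, and one because the rate depends on the logarithm of a probe's gain.

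Our last result describes what can be done at bounded power.

**Theorem 3.** *(i) For each $\beta$ there are $P<\infty$ and $\kappa\le C\beta^{-2/M^2}\log^{3/M}(1/\beta)$, both independent of $\alpha$, with the following property. For every $\alpha$, some policy satisfies $\mathbb EJ_n\le Pn$ for all $n$, and*
$$T(L)\le\kappa L+2\log^*(1/\alpha)\quad\text{for all }L.$$

*(ii) If $P\ge1$ and a policy satisfies $\mathbb EJ_n\le Pn$ for all $n$, then $\limsup_{L\to\infty}T(L)/L\ge e^{2d/M^2}-1$, and*
$$T(L)\ge2\log^*(1/\alpha)-2\log^*(PL)-C\quad\text{for all }L.$$

Since $d\to\log(1/\beta)$ as $\alpha\to0$, the power of $\beta$ in $\kappa$ is optimal, as is the coefficient of $\log^*(1/\alpha)$. Part (i) is consistent with the energy bound of RKF: the high-level probes are very large, but they are rarely sent unless an attack is under way.

## 5. Conclusions and Future Directions

A bounded deception time for all hijack times is incompatible with bounded expected power. Against attackers that stop using plant data at the hijack, we found the exponential growth rate of the cost to first order for small error probabilities. We also showed that, at bounded expected power and fixed $\beta$, a small false alarm probability needs only an additive $2\log^*(1/\alpha)$ steps.

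The exact rate at fixed $\alpha$ and $\beta$ remains open. So do the corresponding questions under amplitude constraints, and for attackers that choose the hijack time from their observations.

## References

R. G. Gallager and B. Nakiboğlu. Variations on a theme by Schalkwijk and Kailath. *IEEE Trans. Inf. Theory*, 2010. arXiv:0812.2709.

S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

M. J. Khojasteh, A. Khina, M. Franceschetti and T. Javidi. Learning-based attacks in cyber-physical systems. *IEEE Trans. Control Netw. Syst.*, 2021. arXiv:1809.06023.

U. M. Maurer. Authentication theory and hypothesis testing. *IEEE Trans. Inf. Theory*, 2000.

A. Rangi, M. J. Khojasteh and M. Franceschetti. Learning-based attacks in cyber-physical systems: Exploration, detection, and control cost trade-offs. *L4DC*, PMLR 144:879–892, 2021. arXiv:2011.10718.

R. Rani and M. Franceschetti. Fundamental limits of man-in-the-middle attack detection in model-free reinforcement learning. arXiv:2603.27592, 2026.

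Y. Shoukry, P. Martin, Y. Yona, S. Diggavi and M. Srivastava. Attack resilience and recovery using physical challenge response authentication for active sensors under integrity attacks. arXiv:1605.02062, 2016.

M.-D. Yu, M. Hiller, J. Delvaux, R. Sowell, S. Devadas and I. Verbauwhede. A lockdown technique to prevent machine learning on PUFs for lightweight authentication. *IEEE Trans. Multi-Scale Comput. Syst.*, 2016.

F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoret. Comput. Sci.*, 2013.

I. Ziemann and H. Sandberg. Parameter privacy versus control performance: Fisher information regularized control. *American Control Conference*, 2020.

K. Sh. Zigangirov. Upper bounds for the error probability for channels with feedback. *Probl. Inf. Transm.*, 1970.

## Appendix A. Proof of Proposition 1

Completing the square gives
$$F_k(B)=F_k(\hat A_k)+\|(B-\hat A_k)G_k^{1/2}\|^2.\tag{10}$$
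We also use the standard ridge identity: for $G\succ0$ and $M\times l$ matrices $R$ and $V$,
$$\min_H\big\{\|HG^{1/2}\|^2+\|R-HV\|^2\big\}=\|R\,(I_l+V^TG^{-1}V)^{-1/2}\|^2.\tag{11}$$
Since $e^{x_k}=1+Y_k^TG_k^{-1}Y_k$, these identities give $\zeta_k=e^{-x_k}\|Z_k-\hat A_kY_k\|^2$.

By (10), the density of $\tilde A$ given $\mathcal F_L$ is proportional to $e^{-F_L/2}$. Both $Y_k$ and $U_k$ are $\mathcal F_k$-measurable. By Bayes' rule and induction, the density given $\mathcal F_k$ is therefore proportional to $e^{-F_k/2}$, which is the first claim. Given $\mathcal F_k$, the response $Z_k$ is thus $\mathcal N(\hat A_kY_k,e^{x_k}I_M)$ under $\mathbb Q_L$ and $\mathcal N(AY_k,I_M)$ under $\mathbb P$. The ratio of these densities gives (3).

Inequality (4) follows from (10) at $B=A$, using $G_k\succeq rI_M$ and $\|A\|\le\rho M$. Finally,
$$\sum_{s<k}x_s=\log\det(G_k/r)\le M\log\frac{\operatorname{tr}G_k}{rM},$$
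and Jensen's inequality gives (5). ∎

## Appendix B. Proof of Theorem 1

Take $r=1$, and assume the expected state energy is finite. The number $\iota_k=\frac12\mathbb E[Mx_k+\zeta_k-\|w_k\|^2]$ is the mean KL divergence between the two Gaussian laws in Appendix A, so $\iota_k\ge0$.

For exploration time $L_i$ there is an alarm event in $\mathcal F_{L_{i+1}}$ with $\mathbb P$-probability at most $\alpha$ and $\mathbb Q_{L_i}$-probability at least $1-\beta$. By (3) and the data processing inequality, $\sum_{L_i\le k<L_{i+1}}\iota_k\ge d$. Summing over $i$ and using (4) and (5),
$$md\le\sum_{k<n}\iota_k\le\frac{M^2}2\log\Big(1+\frac1M\mathbb E\sum_{k<n}\|X_k\|^2\Big)+\frac{\rho^2M^2}2 .$$
This is the stated bound. For the last claim take $L_i=1+iD$. ∎

## Appendix C. Proof of Proposition 2

The update rule ensures $\delta_{k,i}\le\delta/\sqrt{k+1}$. A probe of level $\lambda$ on column $i$ has $\|\pi_k\|=\gamma_\lambda/\delta_{k+1,i}$. The constants are chosen so that $\sqrt M\gamma_\lambda\le1\le\omega_\lambda$, $g_\lambda\geq 2$ and $M\delta g_0\le1/2$.

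**Part (a).** Without attack, $\xi_0=0$ and $\xi_{k+1}=(A-A_k)(\pi_k+\xi_k)+W_k$. Let $g(k)=g_\lambda$ if time $k$ carries a probe of level $\lambda$, and $g(k)=0$ if it carries none. Then $\|(A-A_k)\pi_k\|\le g(k)$ and $\|A-A_k\|\le1/2$, so
$$\|\xi_k\|\le\sum_{s<k}2^{s+1-k}\big(g(s)+\|W_s\|\big).\tag{12}$$
Put $\bar\delta_k=\max_i\delta_{k,i}$. Probes of positive level refine all columns, so $\bar\delta_kg(s)\le\delta g_0$ for $s<k$. Hence
$$M\bar\delta_k\|\xi_k\|\le1+\sum_{s<k}2^{s-k}\|W_s\| .$$
It follows that $Z_k-A_{k+1}Y_k=(A-A_{k+1})(\pi_k+\xi_k)+W_k$ has norm at most
$$N_k=2+\sum_{s\le k}2^{s-k}\|W_s\|.$$
If $N_k\le\omega_\lambda$, then also $\|\xi_k\|\le\omega_\lambda/\delta_{k,i}\le\|\pi_k\|/2$, so both conditions in (6) hold. Failure therefore implies $N_k>\omega_\lambda$.

By Cauchy–Schwarz, $\sum_lN_{k_l}^2\le8m+4\sum_sc_s\|W_s\|^2$, with deterministic weights $c_s\in[0,2]$ satisfying $\sum_sc_s\le2m$. Jensen's inequality gives $\mathbb Ee^{c_s\|W_s\|^2/8}\le2^{Mc_s/4}$. Thus
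$$\mathbb E\exp\Big(\frac1{32}\sum_lN_{k_l}^2\Big)\le\big(e^{1/4}2^{M/2}\big)^m.$$
By Markov's inequality, the probability in (a) is at most $\prod_l\big(e^{1/4}2^{M/2}p_{\lambda_l}^{C_0/32}\big)$. This is at most $\prod_lp_{\lambda_l}$ for large $C_0$.

**Part (b).** Part (a) gives $\mathbb Eg(s)^2\le\Gamma^2$, so (12) bounds $\mathbb E\|\xi_k\|^2$. The bound on $J_n$ follows from $\|U_k\|\le\rho M\|X_k\|+\|\pi_{k+1}\|$.

Each probe shrinks the intervals of its own column by at least a factor $2$, so $\sum_{k\le n}\|\pi_k\|^2\le2\sum_i\delta_{n+1,i}^{-2}$. Fix a column $i$. Let $u\le n+1$ be the last time at which $\delta_{u,i}$ resulted from halving, or $u=0$ if there is none. Then $\delta_{u,i}^{-2}\le4(u+1)\delta^{-2}$. At times in $[u,n]$, the column is refined only by probes of positive level and by at most $\lceil m(u,n)/M\rceil$ probes of level $0$. This gives (8).

**Part (c).** The inputs $U_{0:k}$, the probes up to time $k+1$, and the way $\mathcal B_k$ is cut are all functions of $(Y_{0:k},\mathcal B_{0:k})$. Consequently, given $\mathcal G=\sigma(Y_{0:L},\mathcal B_{0:L})$, the gain has density on $\mathcal B_L$ proportional to $e^{-\Phi}$, where
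$$\Phi(B)=\frac12\sum_{k<L}\|Z_k-BY_k\|^2.$$

We first show that this density is usually nearly flat. For $B\in\mathcal B_L$ and $\Delta=A-B$,
$$|\Phi(B)-\Phi(A)|\le\sum_{k<L}\|\Delta\pi_k\|\big(\|W_k\|+\|\Delta\pi_k\|\big)+\|\Delta\|\Big\|\sum_{k<L}W_k\xi_k^T\Big\|+\|\Delta\|^2\sum_{k<L}\|\xi_k\|^2.\tag{13}$$
We have $\|\Delta\|\le M\delta/\sqrt L$, and the martingale $\sum_{k<L}W_k\xi_k^T$ has second moment at most $CL\Gamma^2$. So the supremum over $B$ of the last two terms has mean at most $C(\delta\Gamma+\delta^2\Gamma^2)$. For small $c_0$, it exceeds $1$ with probability at most $\beta/4$.

For the first term, note that a probe of level $\lambda$ occurs at a time $k=t_m+2\lambda$. Let $r_m$ be the number of scheduled times in $(t_m,L)$. At least $r_m-2\lambda$ of them lie in $(k,L)$, and any $M$ consecutive scheduled times refine every column by at least $2$. Hence
$$\|\Delta\pi_k\|\le\sqrt M\gamma_\lambda\frac{\delta_{L,i}}{\delta_{k+1,i}}\le2\sqrt M\gamma_0\,2^{-\lambda-r_m/M}=:\nu_{m,\lambda}.$$
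These weights are deterministic. Their sum over all $\lambda$ and all $t_m<L$ is at most $\nu=8M^{3/2}\gamma_0\le1$. The first term of (13) is therefore at most
$$S=\sum_{m,\lambda}\nu_{m,\lambda}\big(1+\|W_{t_m+2\lambda}\|\big).$$
Jensen's inequality gives $\mathbb Ee^{S/\nu}\le\mathbb Ee^{1+\|W_0\|}$. Since $1/\nu=C_0\log(1/\beta)/(8M^{3/2})$, we get $\mathbb P(S>1)\le\beta/4$ for large $C_0$.

With probability at least $1-\beta/2$, then, the oscillation of $\Phi$ on $\mathcal B_L$ is at most $4$. This event belongs to $\mathcal G$, and on it the conditional density of $A$ is at most $e^4$ times the uniform density on $\mathcal B_L$.

Now fix $\mathcal G$ and the attacker's randomness, and let $A$ be uniform on $\mathcal B_L$. For $k\ge L$, the boxes $\mathcal B_{L:k}$ determine $Y_{0:k+1}$ and $U_{0:k}$. Given these boxes, $A$ is uniform on $\mathcal B_k$.

Consider a probe of level $\lambda$ at time $k$ that meets the first condition in (6). Condition also on the columns of $A_{k+1}$ other than $i$. Then $A_{k+1}Y_k$ is uniform on $g_\lambda^M$ points of a cubic grid with spacing at least $\gamma_\lambda/2$. At most $(5\omega_\lambda/\gamma_\lambda)^M$ of them lie within $\omega_\lambda$ of $Z_k$. So the probe passes with conditional probability at most $2^{-\lambda}\beta/C_0$.

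Time $t$ carries a probe, and successive failures raise the level by one every two steps. The probability that some probe in this chain passes is at most $2\beta/C_0$. Under the true law of $A$, the chain thus ends in a failure at level $j$ except with probability $\beta/2+2e^4\beta/C_0\le\beta$. Its outcome is known at time $t+2j+1$. By (a), the corresponding false alarm probability is at most $(j+1)p_j$. ∎

## Appendix D. Proof of Theorem 2

Throughout, $o(1)$ refers to $\max(\alpha,\beta)\to0$. In this limit $b$, $\mu$ and all the $a_j$ tend to infinity, and $b\le D\mu$.

### D.1 Upper bound

Let $j$ attain the minimum in (9). Use the escalation policy with
$$t_m=m(D-2j),\qquad p_j=\frac\alpha{2D},\qquad \frac1{p_{\lambda-1}}=\log\log\frac1{p_\lambda}.$$
By Proposition 2, every hijack is detected within $D$ steps with probability at least $1-\beta$, and the false alarm probability is at most $\alpha/2$. All the $p_\lambda$ tend to zero, so (7) gives
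$$\log g_0^2\le(1+o(1))(b+a_j),\qquad \chi:=\sum_{\lambda=1}^jp_{\lambda-1}\log g_\lambda^2\le j+o(b).$$

Rare paths with many rechecks could dominate the expected energy, so we cut them off. For $\theta>0$,
$$\Pi_{0,n}^\theta=\prod_{k=1}^n\Big(1+\sum_{\lambda\ge1}(g_\lambda^{2\theta}-1)\mathbf 1\{\text{time $k$ carries a probe of level }\lambda\}\Big).$$
Expanding the product and applying Proposition 2(a), we obtain, for small enough $\theta$ independent of $n$,
$$\mathbb E\Pi_{0,n}^\theta\le\exp\Big(n\sum_{\lambda\ge1}p_{\lambda-1}(g_\lambda^{2\theta}-1)\Big)\le e^{n\theta(\chi+1)}.$$
Hence $\mathbb P(\Pi_{0,n}>e^{n(\chi+2)})\le e^{-n\theta}$.

Modify the policy as follows. If sending the next probe $\pi_{k+1}$, with $k<n$, would make $\Pi_{0,k+1}>e^{n(\chi+2)}$, the controller switches permanently to the feedback $U=-AY$ and keeps the alarm on. The two policies agree until the switch, so the deception probability does not increase. For large $n$, the false alarm probability is at most $\alpha/2+e^{-n\theta}\le\alpha$.

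Proposition 2(b) bounds the energy up to the switch, and afterwards $X_{k+1}=W_k$. Therefore
$$\limsup_{n\to\infty}\frac1n\log E_n\le\frac{\log g_0^2}{M(D-2j)}+\chi+2\le(1+o(1))\frac\mu M .$$

### D.2 A lemma on two consecutive steps

For the lower bound we use the sampled attack with $r=n\ge4M^2$. By (4),
$$\sum_{k<n}\mathbb E\zeta_k\le Cn,\qquad \mathbb E\|\hat A_k-A\|^2\le C\quad(k\le n).\tag{14}$$
The following lemma expresses the fact that the controller needs two steps to react to a residual. For a set of times $\mathcal I$, let $w_{\mathcal I}$ be the matrix with columns $w_k$, $k\in\mathcal I$.

**Lemma 1.** *Let $\mathcal I=\{s\}$ or $\{s,s+1\}$ be contained in $[L,n)$. There are $\mathcal F_s$-measurable variables $y=y_{\mathcal I}\ge0$ and $z=z_{\mathcal I}\ge1$ with the following properties.*

*(a) $y\le\sum_{k\in\mathcal I}x_k+\|w_s\|$, and $\mathbb Ez\le C\big(1+\sum_{k\in\mathcal I}\mathbb E\zeta_k\big)$.*

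*(b) For every $\theta\ge0$,*
$$\mathbb Q_L\big(\|w_{\mathcal I}\|^2\le2Mz^2e^\theta\,\big|\,\mathcal F_s\big)\ge c\exp\Big(-z^2-\frac M2(y-\theta)_+\Big)-\frac{M^2}n .$$

*(c) $\mathbb Q_L\big(\|w_{\mathcal I}\|^2\le8Mz^4e^y\,\big|\,\mathcal F_s\big)\ge1/2$.*

*Proof.* Let $\bar Y=AY_s+U_s=Y_{s+1}-w_s$. Let $V=[Y_s]$ if $|\mathcal I|=1$, and $V=[Y_s,\bar Y]$ otherwise. Define
$$\Sigma=I_{|\mathcal I|}+V^TG_s^{-1}V,\qquad y=\log\det\Sigma,$$
$$u=\|(\hat A_s-A)V\Sigma^{-1/2}\|,\qquad z=2+\|\hat A_s-A\|+u .$$

(a) If $|\mathcal I|=1$, then $y=x_s$. Otherwise $y=x_s+\log(1+\bar Y^TG_{s+1}^{-1}\bar Y)$. The map $v\mapsto\log(1+v^TG_{s+1}^{-1}v)$ is $1$-Lipschitz, which gives the bound on $y$.

Next put $s'=s+|\mathcal I|$, $H=\hat A_s-\hat A_{s'}$ and $\zeta=\sum_{k\in\mathcal I}\zeta_k$. By (10),
$$\zeta=\|HG_s^{1/2}\|^2+\sum_{k\in\mathcal I}\|Z_k-\hat A_{s'}Y_k\|^2.$$
Inserting this $H$ in (11), with $R=(\hat A_s-A)V$, yields
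$$u\le\sqrt\zeta+\|(\hat A_{s'}-A)V\|\le2\sqrt\zeta+\|w_{\mathcal I}\|+\|\hat A_{s'}-A\|\,\|w_s\| .$$
The bound on $\mathbb Ez$ follows from (14) and Cauchy–Schwarz.

(b) Work under $\mathbb Q_L$ given $\mathcal F_s$. By Proposition 1, the matrix $w'=(\tilde A-A)V+\tilde W_{\mathcal I}$ is Gaussian, with mean $(\hat A_s-A)V$ and independent rows of covariance $\Sigma$. Its first column is $w_s$. Its second column, if present, is $w_{s+1}-(\tilde A-A)w_s$.

Since $G_s\succeq nI_M$, we have $\|\tilde A-\hat A_s\|\le1$ except with probability at most $M^2/n$. On that event, $\|w_{\mathcal I}\|\le z\|w'\|$.

In an eigenbasis of $\Sigma$, the entries of $w'$ are $\sigma_l(\Xi_{il}+u_{il})$, where the $\Xi_{il}$ are independent standard normals, $\sigma_l\ge1$, $\sum_l\log\sigma_l^2=y$ and $\sum_{i,l} u_{il}^2=u^2$. Such an entry has modulus at most $e^{\theta/2}$ with probability at least $ce^{-u_{il}^2}\min(1,e^{\theta/2}/\sigma_l)$. Multiplying these bounds and using $\sum_l(\log\sigma_l^2-\theta)_+\le(y-\theta)_+$ proves (b).

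(c) The conditional mean of $\|w'\|^2$ is at most $e^y(2M+u^2)\le2Mz^2e^y$. By Markov's inequality, the probability in (c) is at least $3/4-M^2/n\ge1/2$. ∎

### D.3 Lower bound

Fix $\eta\in(0,1/7)$. Constants may now depend also on $D$ and $\eta$. Take $\alpha,\beta$ small, then $n$ large, and consider any policy admitted in Definition 2. By (5), it suffices to prove
$$\sum_{k<n}\mathbb Ex_k\ge(1-7\eta)\mu n.\tag{15}$$
We may assume that the left side is at most $\mu n$. Together with (14), this shows that all but $\eta n$ of the times $L\in[1,n-D]$ satisfy
$$\sum_{k=L}^{L+D-1}\mathbb E\big[x_k/\mu+\zeta_k\big]\le C.\tag{16}$$

On a given sample path, call $L$ *heavy* if
$$x_L+\dots+x_{L+l-1}\ge(1-2\eta)\mu l\quad\text{for some }1\le l\le D.$$
We claim that every $L$ satisfying (16) is heavy with $\mathbb P$-probability at least $1-3\eta$.

The claim implies (15). Scan the times from left to right. At each heavy time, select a corresponding interval and resume after its end. The selected intervals are disjoint and cover all heavy times. So $\sum_{k<n}x_k$ is at least $(1-2\eta)\mu$ times the number of heavy times, and
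$$\sum_{k<n}\mathbb Ex_k\ge(1-2\eta)(1-3\eta)\big((1-\eta)n-D\big)\mu .$$

To prove the claim, cut the window into the blocks
$$\mathcal I_i=\{L+D-2i-2,\ L+D-2i-1\}\cap[L,\infty),\qquad0\le i<D/2 .$$
Let $j$ be the largest such index with $a_j\ge\eta\mu$. The case where none exists is treated at the end. Put $s=\min\mathcal I_j$ and $\theta=(1-\eta)a_j$. Let $\mathcal E\in\mathcal F_s$ be the event on which both
$$\sum_{k=L}^{s-1}x_k+(y_{\mathcal I_j}-\theta)_+\le(1-\eta)b\tag{17}$$
and
$$\sum_{k=L}^{s-1}\zeta_k+z_{\mathcal I_j}\le K\tag{18}$$
hold. By (16) and Lemma 1(a), we can choose the constant $K$ so that (18) fails with probability at most $\eta$. We show that $\mathbb P(\mathcal E)<\eta$. Suppose otherwise.

*Step 1: an intermediate law.* Define a probability law $\mathbb S$ on $\mathcal F_{L+D}$ in three stages.

1. On $\mathcal F_s$, it is $\mathbb P(\cdot\mid\mathcal E)$.
2. The residuals of $\mathcal I_j$ follow their $\mathbb Q_L$-law given the past, conditioned on the event in Lemma 1(b).
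3. The residuals of $\mathcal I_{j-1},\dots,\mathcal I_0$ follow, in turn, their $\mathbb Q_L$-laws given the past, each conditioned on the event in Lemma 1(c).

On $\mathcal E$ we have $\exp(-\frac M2(y_{\mathcal I_j}-\theta)_+)\ge\beta$. So for large $n$, the event in stage 2 has conditional probability
$$q\ge c\exp\Big(-\frac M2(y_{\mathcal I_j}-\theta)_+\Big)\ge c\beta.$$

*Step 2: under $\mathbb S$ the alarm is likely.* By (3), (17) and (18),
$$\frac{d\mathbb S}{d\mathbb Q_L}\le\frac{2^j}{\eta q}\exp\Big(\frac K2+\frac M2\sum_{k=L}^{s-1}x_k\Big)\mathbf 1_{\mathcal E}\le Ce^{(1-\eta)Mb/2}=C\beta^{\eta-1}.$$
Hence $\mathbb S(\text{no alarm})\le C\beta^\eta=o(1)$.

*Step 3: under $\mathbb S$ the alarm is unlikely.* Let $\Lambda_i$ be the density $d\mathbb S/d\mathbb P$ on $\mathcal F_{L+D-2i}$, that is, just after block $\mathcal I_i$. Put $a_{-1}=1/\alpha$, so that $\log a_{i-1}=e^{a_i}$ for $0\le i\le j$. We prove by downward induction that
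$$\mathbb S\big(\Lambda_i>a_{i-1}^{1/3}\big)=o(1),\qquad i=j,\dots,0.\tag{19}$$

By (3), a block $\mathcal I$ contributes a factor of at most $e^{\|w_{\mathcal I}\|^2/2}$ to $d\mathbb Q_L/d\mathbb P$. Since $b\le D\mu\le Da_j/\eta$,
$$\log\Lambda_j\le C+\log(1/\beta)+MK^2e^{(1-\eta)a_j}\le e^{a_j}/3 .$$
This is (19) for $i=j$.

Assume (19) for some $i\ge1$, and write $y,z$ for the variables of $\mathcal I_{i-1}$. They are $\mathcal F_{L+D-2i}$-measurable. By (16) and Lemma 1(a), $\mathbb E[y+z]\le C\mu\le Ca_i$. Changing measure and applying Markov's inequality,
$$\mathbb S\big(y+z>a_{i-1}^{2/3}\big)\le o(1)+a_{i-1}^{1/3}\cdot\frac{Ca_i}{a_{i-1}^{2/3}}=o(1).$$
So with $\mathbb S$-probability $1-o(1)$,
$$\log\Lambda_{i-1}\le\tfrac13\log a_{i-1}+\log2+4Ma_{i-1}^{8/3}\exp\big(a_{i-1}^{2/3}\big)\le e^{a_{i-1}}/3 .$$
This completes the induction.

At $i=0$, (19) gives $\mathbb S(\text{alarm})\le o(1)+\alpha^{2/3}$, contradicting Step 2. All the $o(1)$ terms are uniform in the policy, in $L$, and in sufficiently large $n$. Thus $\mathbb P(\mathcal E)<\eta$.

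*Step 4: conclusion.* For small $\beta$ we have $\mathbb P(\|w_s\|>\eta b)\le\eta$. So with probability at least $1-3\eta$, inequality (17) fails and $\|w_s\|\le\eta b$. Consider such a path.

If $y_{\mathcal I_j}>\theta$, then Lemma 1(a) and (9) give
$$\sum_{k=L}^{L+D-2j-1}x_k\ge(1-\eta)(b+a_j)-\eta b\ge(1-2\eta)\mu(D-2j),$$
so $L$ is heavy.

Otherwise $\sum_{k=L}^{s-1}x_k>(1-\eta)b$. This sum is then nonempty, so $l=s-L=D-2(j+1)\ge1$ and $j+1$ is an index in (9). By the choice of $j$, we have $a_{j+1}<\eta\mu$. Hence $b\ge\mu l-a_{j+1}\ge(1-\eta)\mu l$, and again $L$ is heavy.

Finally, suppose no index satisfies $a_j\ge\eta\mu$. Take $s=L+D$, omit the terms involving $y$ and $z$ from (17) and (18), and let $\mathbb S=\mathbb P(\cdot\mid\mathcal E)$. The bound $d\mathbb S/d\mathbb Q_L\le C\beta^{\eta-1}$ still holds, and Step 3 is replaced by $\mathbb S(\text{alarm})\le\alpha/\eta$. The second case of Step 4 then applies with $l=D$ and $a_0<\eta\mu$.

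This proves the claim, and with it (15). Since $\eta$ is arbitrary, the theorem follows. ∎

## Appendix E. Proof of Theorem 3

**Part (i).** Let $q_0=C_1\beta^{-3}$ and $q_{\lambda+1}=e^{q_\lambda}$, with $C_1$ a large constant. Use the escalation policy with
$$j=\log^*(1/\alpha),\qquad p_\lambda=q_\lambda^{-2},\qquad\kappa=\lceil4g_0^{2/M}\rceil,\qquad t_m=\kappa^{m-1}.$$
Since $q_j\ge\max(j+1,1/\alpha)$, we have $(j+1)p_j\le\alpha$. Proposition 2(c) gives the bound on $T(L)$, and (7) gives the bound on $\kappa$.

For $\lambda\ge1$ and large $C_1$, (7) also gives
$$p_{\lambda-1}g_\lambda^2\le 2C^{\lambda+1}\beta^{-3}/q_{\lambda-1}\le4^{-\lambda}.$$
Thus $\Gamma^2\le g_0^2+1$, and both $\Gamma$ and $1/\delta$ are bounded independently of $\alpha$.

The probes of positive level in $[u,n]$ form chains of time and level pairs $(k,\lambda),(k+2,\lambda+1),\dots$. A maximal chain starts at $u$, at $u+1$, or two steps after a scheduled time in $[u,n]$. At most one chain starts at each time. Summing over all configurations and using Proposition 2(a),
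$$\mathbb E\Pi_{u,n}\le\Big(1+\sum_{\lambda\ge1}\sum_{f\ge0}4^{-\lambda-f}\Big)^{m(u,n)+2}\le2^{m(u,n)+2}.$$

In (8), group the values of $u$ by $m=m(u,n)$. Within a group, $u+1\le2\kappa^{1-m}n$, and $\Pi_{u,n}$ is largest at the smallest $u$. Therefore
$$\mathbb E\sum_{k\le n}\|\pi_k\|^2\le\frac{C\kappa g_0^2n}{\delta^2}\sum_{m\ge0}\Big(\frac{2g_0^{2/M}}\kappa\Big)^m\le\frac{2C\kappa g_0^2}{\delta^2}\,n .$$
With Proposition 2(b), this proves the power bound.

**Part (ii).** Suppose $T(L)\le hL$ for all $L\ge L_0$, and set $L_{i+1}=L_i+T(L_i)$. Then $L_m\le(1+h)^mL_0$, and Theorem 1 gives
$$P(1+h)^mL_0\ge M\big(e^{2md/M^2-\rho^2}-1\big)\quad\text{for all }m.$$
Hence $1+h\ge e^{2d/M^2}$, which is the first claim.

For the second claim, use the attack (2) with $\tilde A=0$. Let $\mathbb Q$ be its law, and let $\Lambda_k=d\mathbb Q/d\mathbb P$ on $\mathcal F_k$, so that $\Lambda_L=1$. For $k\geq L$ we have $\log(\Lambda_{k+1}/\Lambda_k)\le\|w_k\|^2/2$. Under $\mathbb Q$, $w_k=\tilde W_k-AY_k$ and $Y_{k+1}=U_k+\tilde W_k$. Thus
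$$\log\frac{\Lambda_{k+2}}{\Lambda_k}\le C\big(\|Y_k\|^2+\|U_k\|^2+\|\tilde W_k\|^2+\|\tilde W_{k+1}\|^2\big).$$

Let $v_0=(C_2PL)^4$ and $v_{i+1}=e^{v_i}$, with $C_2$ a large constant, and put $k=L+2i$. The power constraint and Markov's inequality give
$$\mathbb Q\big(\Lambda_k\le v_i^{1/4},\ \|Y_k\|^2+\|U_k\|^2>v_i^{1/2}\big)\le P(k+1)v_i^{-1/4},$$
$$\mathbb Q\big(\|\tilde W_k\|^2+\|\tilde W_{k+1}\|^2>v_i^{1/2}\big)\le2Mv_i^{-1/2}.$$
For large $C_2$, these probabilities sum over all $i\ge0$ to at most $1/4$. Outside these events, $\Lambda_k\le v_i^{1/4}$ implies
$$\log\Lambda_{k+2}\le\tfrac14\log v_i+2Cv_i^{1/2}\le v_i/4 .$$
So with $\mathbb Q$-probability at least $3/4$, we have $\Lambda_{L+2i}\le v_i^{1/4}$ for all $i$.

If $T(L)$ is finite, take $i=\lceil T(L)/2\rceil$. Then
$$3/4\le\mathbb Q(\text{alarm})\le1/4+\alpha v_i^{1/4},$$
which implies $1/\alpha\le v_i$. Consequently,
$$\log^*(1/\alpha)\le i+\log^*v_0\le T(L)/2+\log^*(PL)+C.\qquad∎$$
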